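# Supersmooth Testing on the Sphere in $L^\rho$ and a Sharp Inverse $L^6$ Theorem for Spherical Harmonics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Directions on the sphere are observed after a random rotation whose law is supersmooth, for instance Gaussian. For every $1\le\rho\le\infty$ we determine the minimax rate for testing uniformity against analytic alternatives separated in $L^\rho$, up to a factor smaller than any power of the logarithm of the sample size. A single test attains all these rates, and they have an elbow at $\rho=6$. The proof rests on a new and optimal refinement of Sogge's critical estimate. It bounds the sixth moment of a spherical harmonic by its energy and by the largest ratio of local energy to the square root of phase space volume. We obtain it from a max-flow representation of wave packets, a monotonicity formula for entropies and the planar Furstenberg set theorem.

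Keywords: spherical deconvolution, minimax hypothesis testing, supersmooth error, analytic classes, eigenfunction estimates, Furstenberg sets.

MSC 2020. Primary 62G10, secondary 62H11, 42B37.

## 1 Introduction

Suppose that we observe independent copies $Y_1,\dots,Y_N$ of
$$Y=WX,$$
where $X\in\mathbb S^2$ has an unknown density $f$ and $W\in\mathbb{SO}(3)$ is an independent rotation with known density $h$. The density of $Y$ is $g=h*f$. We want to decide whether $f$ is the uniform density $f^0$, when the Fourier transform of $h$ decays exponentially.

The model is motivated by the arrival directions of cosmic rays. The departures from isotropy that matter there include hot spots, which the $L^2$ distance measures poorly. Accordingly, the needlet tests of Faÿ et al. (2013) use several $L^\rho$ norms. We ask how small an anisotropy can be detected in such a norm.

Spherical deconvolution was developed by Healy et al. (1998) and Kim and Koo (2002). Kerkyacharian et al. (2011) treated $L^\rho$ losses for ordinary smooth errors. Lacour and Pham Ngoc (2014) studied uniformity testing over Sobolev classes. Our starting point is Kim, Koo and Pham Ngoc (2016), who considered analytic classes and supersmooth errors. Both papers measure separation in $L^2$, as do Ingster et al. (2012) for severely ill-posed sequence models.

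For direct observations, $L^\rho$ separation is handled by wavelets (Lepski and Spokoiny (1999), Ingster and Suslina (2003)). This fails for supersmooth errors, because the noise level varies enormously across a dyadic band. With Gaussian noise the hardest alternatives can lie in a single eigenspace of the Laplacian. Such functions are sums of waves travelling along great circles, and their $L^\rho$ norms depend on how these waves cross and interfere.

Our main tool controls this interference. Sogge (1986) proved $\|u\|_6^6\le Ck\|u\|_2^6$ for harmonics of degree $k$. We prove (Theorem 2)
$$\|u\|_6^6\le C_\eta k^{1+\eta}\,\gamma_k(u)^2\,\|u\|_2^2 ,$$
where $\gamma_k(u)\le\|u\|_2^2$ is the largest energy of $u$ in an $n\times n$ block of wave packets, divided by $n$. Since $n$ is the order of the fluctuations of a chi-square statistic on the block, $\gamma_k$ is just what a scan of such statistics can control. This gives the separation rates for all $\rho$, all analytic classes and all degrees of supersmoothness (Theorems 1 and 3).

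Earlier refinements of Sogge's estimates use the mass in tubes or small balls (Blair and Sogge (2015), Sogge (2016)). Wang and Wu (2024) brought the Furstenberg theorem of Ren and Wang (2023) to bear on the restriction problem. The work closest to our proof is Zhao and Zhao (2026), on the sixth Fourier moment of Frostman measures on plane curves. They also use paths of wave packets, limiting entropies and the Furstenberg theorem, together with refined decoupling. Here the function is an arbitrary harmonic on a curved surface, and decoupling is not used. Our paths come from a max-flow construction adapted from Aaronson (2005). We record them in the space of point-line pairs, as in Cohen et al. (2025).

Section 2 introduces the wave packets. Section 3 gives the assumptions and the test. The results are stated in Section 4 and made explicit in Section 5. They are proved in Section 6, with the technical lemmas in the Appendix.

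## 2 Some preliminaries

The letters $C,c$ denote positive constants, and $a\asymp b$ means $c\le a/b\le C$.

Let $\mathcal E_l$ be the space of complex spherical harmonics of degree $l$, with standard orthonormal basis $(\phi_{lm})_{|m|\le l}$. We write $u_l$ for the component of $u$ in $\mathcal E_l$, and $Ru(x)=u(R^{-1}x)$ for $R\in\mathbb{SO}(3)$. For a unit vector $\mathbf n$, the operator $L_{\mathbf n}=-i\,\mathbf n\cdot(x\times\nabla)$ is self-adjoint on $\mathcal E_l$, has norm $l$, and satisfies $RL_{\mathbf n}R^{-1}=L_{R\mathbf n}$. With $L_\pm=L_1\pm iL_2$ and $\ell(m)=\sqrt{(l-m)(l+m+1)}$,
$$L_3\phi_{lm}=m\phi_{lm},\qquad L_+\phi_{lm}=\ell(m)\phi_{l,m+1},\qquad L_-\phi_{lm}=\ell(m-1)\phi_{l,m-1}.\tag{1}$$

For $1\le\Delta\le k$ put
$$\Lambda_\rho(k,\Delta)=\begin{cases}(k^{1/2}\Delta^{3/2})^{1/2-1/\rho},&2\le\rho\le6,\\ k^{1/2-2/\rho}\Delta^{1/2},&6\le\rho\le\infty.\end{cases}$$
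If $u$ has at most $\Delta$ nonzero components, all of degree at most $2k$, then
$$\|u\|_\rho\le C\Lambda_\rho(k,\Delta)\|u\|_2.\tag{2}$$
Indeed, the cases $\rho=6,\infty$ follow by Cauchy–Schwarz from Sogge's estimate and the addition formula, and Hölder's inequality gives the others. We also use (1.11) of Sogge (2016): for $u\in\mathcal E_l$ and any cap $B$ of radius $\delta\ge1/l$,
$$\int_B|u|^2\le C\delta\|u\|_2^2.\tag{3}$$

**Wave packets.** Fix a real $\chi\in C_c^\infty((-1,1))$ with $\sum_{a\in\mathbb Z}\chi(\cdot-a)^2=1$, and an integer $k\ge1$. A *packet* is a quadruple $P=(R,w,a,b)$, where $R\in\mathbb{SO}(3)$, the *width* $w\le\sqrt k$ is a positive integer, $a\in\mathbb Z$ and $b\in\mathbb Z/4w\mathbb Z$. With $\theta=2\pi b/(4w)$, set
$$\psi_P^l=(4w)^{-1/2}\sum_{|m|\le l}\chi\Big(\frac{km}{lw}-a\Big)e^{-im\theta}R\phi_{lm},\qquad k/2\le l\le2k .$$
These functions vanish unless $|a|\le k/w+1$, and we discard the other packets. Each sum involves at most $4w$ consecutive values of $m$. Discrete Fourier inversion in $b$ therefore shows that, for fixed $R,w,l$, the $\psi_P^l$ form a Parseval frame of $\mathcal E_l$.

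The *pole* of $P$ is $x=Re_3$. We call $P$ *regular* if $\zeta=aw/k\in[-\frac12,\frac12]$. Its *axis* is then
$$\omega=R\big(\sqrt{1-\zeta^2}\cos\theta,\ \sqrt{1-\zeta^2}\sin\theta,\ \zeta\big).$$
One may picture $\psi_P^l$ as a wave along the great circle $\omega^\perp$, focused on a tube of length $w^2/k$ and width $w/k$.

For $u=\sum_{k/2\le l\le2k}u_l$ define
$$e_u(P)=\sum_l|\langle u,\psi_P^l\rangle|^2,\qquad \gamma_k(u)=\sup_{R,w,S}\ \frac1n\sum_{(a,b)\in S}e_u(R,w,a,b).$$
Here $S$ runs over the *squares* of side $n\le w$, made of $n$ consecutive values of $a$ and $n$ consecutive values of $b$. Clearly $\gamma_k(u)\le\|u\|_2^2$. Since $u_l(Re_3)=\sqrt{(2l+1)/4\pi}\,\langle u,R\phi_{l0}\rangle$, we also have
$$\sum_l|u_l(Re_3)|^2\le Ck\sum_b e_u(R,1,0,b)\le Ck\gamma_k(u).\tag{4}$$

**Furstenberg sets.** A family of dyadic $\delta$-cubes is a $(\delta,\lambda,A)$-set if every ball of radius $\delta'\ge\delta$ meets at most a fraction $A\delta'^\lambda$ of them. A dyadic $\delta$-tube is the union of the lines whose slope, in $[-1,1]$, and intercept lie in a given dyadic $\delta$-square.

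**Theorem A** (Ren and Wang (2023), Theorem 4.1). *Let $\beta\in(0,1]$, $\lambda\in(0,2]$ and $\eta>0$. There is $\eta'>0$ such that the following holds for small $\delta$. Let $\mathcal S$ be a $(\delta,\lambda,\delta^{-\eta'})$-set of squares in $[0,1)^2$. To each square attach $M$ dyadic $\delta$-tubes which meet it and whose slopes form a $(\delta,\beta,\delta^{-\eta'})$-set. Then the number of distinct tubes is at least $cM\delta^{\eta-\min\{\lambda,(\beta+\lambda)/2,1\}}$.*

## 3 Testing uniformity in $L^\rho$

### 3.1 Model and assumptions

For $p,r,Q>0$, the analytic class $\mathcal A_{p,r}(Q)$ consists of the densities with $\sum_{l\ge1}e^{2pl^r}\|f_l\|_2^2\le Q^2$. By Cauchy–Schwarz and the addition formula,
$$\|u\|_\infty^2\le C\sum_l e^{2pl^r}\|u_l\|_2^2.\tag{5}$$
In particular $f$ and $g$ are uniformly bounded over the class. The risk of a test $T$ is
$$\mathcal R_N(T,\rho,\varepsilon)=\mathbb P_{f^0}(T=1)+\sup\big\{\mathbb P_f(T=0):f\in\mathcal A_{p,r}(Q),\ \|f-f^0\|_\rho\ge\varepsilon\big\}.$$
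Convolution with $h$ acts on $\mathcal E_l$ by an operator $\hat h_l$.

**Assumption 1.** *There are $q,s>0$, $\kappa\ge0$ and $\nu\in\mathbb R$ such that, with $V_l=l^\nu\exp(q(l+\kappa)^s)$,*
$$\|\hat h_l^{-1}\|_{\rm op}\le CV_l\quad\textit{and}\quad\|\hat h_l\|_{\rm op}\le C/V_l\qquad(l\ge1).$$

The Gaussian law has $\hat h_l=e^{-ql(l+1)}\mathrm{Id}$, so $s=2$, $\kappa=1/2$ and $\nu=0$.

### 3.2 Test procedure

Put
$$\sigma_k=V_k/\sqrt N,\qquad\Delta_k=\lceil k^{1-s}\rceil,\qquad I_k=\{l:k-\Delta_k<l\le k\}.$$
On the window $I_k$ we have $l\asymp k$ and $V_l\asymp V_k$. Let $\mathcal F_k$ be the space of real functions with degrees in $I_k$. If $Z_l$ is the reproducing kernel of $\mathcal E_l$, then
$$\Phi_k(y)=\sum_{l\in I_k}\hat h_l^{-1}Z_l(\cdot,y)\in\mathcal F_k\qquad\text{satisfies}\qquad \mathbb E_f\Phi_k(Y)=f_{[k]}:=\sum_{l\in I_k}f_l .$$

To localize in space, let $\mathcal Z_k$ be a maximal $1/\Delta_k$-separated set for the geodesic distance $d$, and put
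$$\varphi_z(x)=\Big(\frac{\sin(\Delta_kd(x,z)/2)}{\Delta_k\sin(d(x,z)/2)}\Big)^2,\qquad z\in\mathcal Z_k.$$
This is a polynomial of degree $\Delta_k-1$, with $\varphi_z\le\min\{1,C(\Delta_kd(\cdot,z))^{-2}\}$. Moreover $\sum_z\varphi_z^2\le C$ and $\max_z\varphi_z\ge1/2$. For $s\ge1$ it equals $1$.

We define a family $\mathcal Q_k$ of pairs $(\mathsf q,n)$, where $\mathsf q$ is a quadratic form on $\mathcal F_k$. It contains $(\|\cdot\|_2^2,\sqrt{k\Delta_k})$. If $\Delta_k\le k/4$, it also contains the pairs
$$\mathsf q(u)=\sum_{(a,b)\in S}e_{\varphi_zu}(R,w,a,b),\qquad n=\text{side of }S,$$
for all $z\in\mathcal Z_k$, all $w$ and $S$, and all $R$ in a minimal $k^{-2}$-net of $\mathbb{SO}(3)$. The size of $\mathcal Q_k$ is polynomial in $k$. We estimate $\mathsf q(f_{[k]})$ without bias by
$$\hat{\mathsf q}=\frac1{N(N-1)}\sum_{i\ne j}\mathsf q\big(\Phi_k(Y_i),\Phi_k(Y_j)\big),$$
where $\mathsf q(\cdot,\cdot)$ is the associated symmetric bilinear form. With $\xi=(\log\log N)^2$ and $k_N=\lceil(q^{-1}\log N)^{1/s}\rceil$, the test is
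$$T^\star=\mathbb 1\big(\hat{\mathsf q}>\xi n\sigma_k^2\ \text{ for some }k\le k_N\text{ and }(\mathsf q,n)\in\mathcal Q_k\big).$$
It does not depend on $p,r,Q$ or $\rho$.

## 4 Asymptotic results for analytic classes

Let $B_k=e^{-pk^r}$, $\Delta'_k=\lceil k^{1-r}\rceil$ and
$$K=\min\{k\ge1:B_k\le\sigma_k\}\asymp(\log N)^{1/\max(r,s)}.$$
For $\rho\ge2$ and $k<K$ put
$$m_k=\min\{B_k^2/\sigma_k^2,\ \sqrt{k\Delta_k}\},\qquad \varepsilon_{N,k}=\Lambda_\rho(k,\Delta_k)\,m_k^{1/\rho}\,\sigma_k .$$
The separation rate is
$$\varepsilon_N(\rho)=\max\Big\{\Lambda_\rho(K,\Delta'_K)B_K,\ \max_{k<K}\varepsilon_{N,k}\Big\},\tag{6}$$
and we set $\varepsilon_N(\rho)=\varepsilon_N(2)$ for $1\le\rho<2$.

Only degrees near $K$ matter. Indeed $\sigma_k\le\varepsilon_{N,k}\le k^2\sigma_k$, so for a large constant $C_0$ and large $N$,
$$\varepsilon_{N,k}\le K^{-2}\varepsilon_{N,K-1}\qquad\text{if }k\le K-C_0\Delta_K\log K.\tag{7}$$

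### 4.1 Lower bounds for separation rates

**Theorem 1.** *Let $p,r,Q>0$ and $1\le\rho\le\infty$. Under Assumption 1, for every positive sequence $M_N\to0$,*
$$\lim_{N\to\infty}\inf_T\mathcal R_N\big(T,\rho,M_N\varepsilon_N(\rho)\big)=1.$$

### 4.2 Upper bounds

The upper bound depends on the following inequality.

**Theorem 2.** *For every $\eta>0$ there is $C_\eta$ such that, for all $k\ge1$ and all $u=\sum_{k/2\le l\le2k}u_l$,*
$$\int_{\mathbb S^2}\Big(\sum_l|u_l|^2\Big)^3\le C_\eta k^{1+\eta}\gamma_k(u)^2\|u\|_2^2 .$$

*Remark 1.* The power of $k$ is optimal, by the example of a zonal harmonic. The power of $\gamma_k$ is also optimal. If $u\in\mathcal E_k$ has independent standard Gaussian coefficients, then with high probability $\|u\|_2^2\asymp k$, $\|u\|_6^6\ge ck^3$ and $\gamma_k(u)\le C\sqrt k\log k$. Hence $\gamma_k^2\|u\|_2^2$ cannot be replaced by $\gamma_k^{2+c}\|u\|_2^{2-2c}$ for any $c>0$.

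**Theorem 3.** *Let $p,r,Q>0$ and $1\le\rho\le\infty$. Under Assumption 1, for every $\eta>0$,*
$$\lim_{N\to\infty}\mathcal R_N\big(T^\star,\rho,(\log N)^\eta\varepsilon_N(\rho)\big)=0 .$$

Thus the minimax rate is $\varepsilon_N(\rho)(\log N)^{o(1)}$. The remaining factor $(\log N)^{o(1)}$ is not determined here.

## 5 Illustration

The exponent $\rho$ enters (6) through a power of $K$, hence of $\log N$. Let $\rho\ge2$ and $\varsigma(\rho)=\max\{\frac14-\frac1{2\rho},\frac12-\frac2\rho\}$.

*Gaussian noise.* Let $r,s\ge1$, so that each window is a single eigenspace. For the sample sizes at which $B_K\le\sigma_{K-1}\le K^{-1/4}B_{K-1}$,
$$\varepsilon_N(\rho)\asymp\sigma_{K-1}K^{\max\{1/4,\ 1/2-3/(2\rho)\}} .$$
Testing in $L^6$ is then essentially no harder than testing in $L^2$. A chi-square test combined with (2) would only give the exponent $5/12$ at $\rho=6$, instead of $1/4$.

*The case $r=s=1$.* Here
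$$\varepsilon_N(\rho)\asymp N^{-\frac p{2(p+q)}}(\log N)^{\frac{p\nu}{p+q}+\varsigma(\rho)+\left(\frac1{2\rho}-\frac q{4(p+q)}\right)_+}.$$

*Dominating variance.* If $s\le1$ and $s<r/2$, then
$$\varepsilon_N(\rho)\asymp N^{-1/2}\exp\Big[q\Big(\frac{\log N}{2p}\Big)^{s/r}\Big](\log N)^{(\nu+\vartheta)/r},\qquad \vartheta=\max\Big\{1-\frac{3s}4-\frac{1-s}\rho,\ 1-\frac s2-\frac{2+s}{2\rho}\Big\}.$$
At $\rho=2$ this is the expression in Theorem 1 of Kim et al. (2016).

## 6 Proofs

### Proof of Theorem 1

If the maximum in (6) is $\varepsilon_{N,k}$, then $k\ge K/2$ by (7). In that case take $I=I_k$, $m=\lfloor m_k\rfloor$ and $t=C_1M_N\sigma_k$. Otherwise take $k=K$, $I=[K,K+\Delta_K')$, $m=1$ and $t=C_1M_NB_K$.

Let $f=f^0+t\Psi$, with $\Psi$ given by Lemma 1. In both cases $\sum_{l\ge1}e^{2pl^r}\|f_l\|_2^2\le CM_N^2$. By (5), $f$ is a density in $\mathcal A_{p,r}(Q)$ for large $N$. If $C_1$ is large, then $\|f-f^0\|_\rho\ge M_N\varepsilon_N(\rho)$.

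We have $Nt^2\|\hat h_l\|_{\rm op}^2\le CM_N^2$ on $I$. Since $\Psi$ is symmetric, the second moment under $f^0$ of the mixture likelihood ratio is
$$\mathbb E\big(1+4\pi t^2\langle h*\Psi,h*\Psi'\rangle\big)^N\le\mathbb E\cosh\big(CM_N^2\langle\mathsf A\Psi,\Psi'\rangle\big),$$
where $\|\mathsf A\|_{\rm op}\le1$. For $0\le\lambda\le1$ we have $\cosh(\lambda x)\le1+\lambda^2\cosh x$. So Lemma 1 bounds the right side by $1+CM_N^4$, and the total variation distance between the mixture and the null tends to zero. □

### Proof of Theorem 2

By (4), the inequality holds with some constant for each fixed $k$. If the theorem fails, there are therefore $\eta>0$, a sequence $k\to\infty$ and functions $u$ with
$$\gamma_k(u)=1,\qquad\int\Big(\sum_l|u_l|^2\Big)^3\ge k^{1+\eta}\|u\|_2^2.$$
Write $e=e_u$, so that $e\le1\le\|u\|_2^2$.

Let $J\to\infty$ and $\Theta=k^{1/J^2}$. We let $J$ grow so slowly that $J\le\Theta$, that $(\log k)^{J^4}=k^{o(1)}$, and that the constants of Lemma 2 satisfy $C_{21J^2}\le k$. The notation $a\lessapprox b$ means $a\le\Theta^Cb$ with $C$ absolute.

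**Step 1. A Markov chain of packets.** For $0\le j<J$ let $\tau_j=j/J$ and $w_j=\lceil k^{\tau_j/2}\rceil$. Let $\mathcal X_j$ be a maximal $w_j^2/k$-separated subset of $\mathbb S^2$. For $x\in\mathcal X_j$ choose $R$ with $Re_3=x$, and let $\mathcal P_j(x)$ be the set of packets $(R,w_j,a,b)$. If $j<J-1$, choose also a nearest point $x^+\in\mathcal X_{j+1}$.

Let $Z=\sum e(P)^3$, summed over the packets of level $0$ with $a=0$. After rotating $\mathcal X_0$, the average of $(\sum|u_l|^2)^3$ on $\mathcal X_0$ is at least its average on $\mathbb S^2$. As $|\mathcal X_0|\asymp k^2$, (4) gives, for large $k$,
$$Z\ge ck^\eta\|u\|_2^2\ge1.\tag{8}$$

Draw $P_0$ among these packets with probability $e(P_0)^3/Z$. From $P\in\mathcal P_j(x)$ move to $P'\in\mathcal P_{j+1}(x^+)$ with probability $\varpi(P,P')/e(P)$, where $\varpi$ is the flow of Lemma 3. Let $\mathbb Q$ be the law of $(P_0,\dots,P_{J-1})$, and $\Gamma_{ij}$ the transition probability from level $i$ to level $j$. By Lemma 3 and induction on $j$,
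$$\sum_{P\in\mathcal P_i(x)}e(P)\Gamma_{ij}(P,P')\le e(P')\qquad(x\in\mathcal X_i).\tag{9}$$
Hence $\mathbb Q(P_j=P)\le Ck^2e(P)$. With $\operatorname{ov}(P,P')=\max_l|\langle\psi_P^l,\psi_{P'}^l\rangle|$, it follows that
$$\mathbb Q(P_j=P,\ P_{j+1}=P')\le Ck^2\operatorname{ov}(P,P').\tag{10}$$

Let $x_j,\omega_j$ be the pole and axis of $P_j$. Call the step from $j$ to $j+1$ *good* if both packets are regular and
$$|\omega_{j+1}-\omega_j|\le\Theta/w_j,\qquad|x_j\cdot(\omega_{j+1}-\omega_j)|\le\Theta w_{j+1}/k .$$
We have $x_0\cdot\omega_0=0$ and $|x_0-x_i|\lessapprox w_i^2/k$. If the first $j$ steps are good, summing $x_0\cdot(\omega_{i+1}-\omega_i)$ gives $|x_0\cdot\omega_j|\lessapprox w_j/k$. Thus $|x_j\cdot\omega_j|\le1/8$. If the next step is not good, Lemma 2 gives $\operatorname{ov}(P_j,P_{j+1})\le k^{-20}$. Each level has $O(k^3)$ packets, so by (10) all steps are good with probability $1-o(1)$.

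On a good path, let $\omega_*$ be the normalized projection of $\omega_{J-1}$ on $x_0^\perp$. Then for all $j$,
$$|x_0-x_j|\lessapprox w_j^2/k,\qquad|\omega_*-\omega_j|\lessapprox1/w_j,\qquad|x_0\cdot\omega_j|\lessapprox w_j/k.\tag{11}$$

**Step 2. Point-line pairs.** By averaging over rotations, we can choose coordinates in which, on a set of good paths of probability at least $c$, the vectors $x_0$ and $\omega_*$ are positive multiples of
$$(t,y,1)\quad\text{and}\quad(v,-1,y-vt),\qquad t,y,v\in[0,1).$$
We keep only these paths. Each gives a point $(t,y)$ of the plane and a line of slope $v$ through it.

For $\tau,\alpha\in[0,1]$, let $D_\tau$ and $\delta_\alpha$ be the largest powers of $2$ not exceeding $k^{\tau-1}$ and $k^{-\alpha}$. Define the random variables
$$t_\tau=D_\tau\Big\lfloor\frac t{D_\tau}\Big\rfloor,\qquad U_{\tau,\alpha}=\Big(t_\tau,\ \Big\lfloor\frac v{\delta_\alpha}\Big\rfloor,\ \Big\lfloor\frac{y+v(t_\tau-t)}{D_\tau\delta_\alpha}\Big\rfloor\Big),\qquad\Pi_\tau=U_{\tau,\tau/2}.$$
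Thus $U_{\tau,\alpha}$ names a tube of length $D_\tau$ and width $D_\tau\delta_\alpha$. Following the line from $t_\tau$ to $t_{\tau'}$ gives this rule:

**(D)** If $\tau'\ge\tau$ and $\tau'-\alpha'\ge\tau-\alpha$, then $U_{\tau,\alpha}$ and $\lfloor v/\delta_{\alpha'}\rfloor$ determine $U_{\tau',\alpha'}$ up to $O(1)$ choices.

We now compare these tubes with the packets. For two paths, the second marked by tildes, the conditions
$$|x_0-\tilde x_0|\lessapprox D_\tau,\qquad|\omega_*-\tilde\omega_*|\lessapprox\delta_\alpha,\qquad|x_0\cdot\tilde\omega_*|\lessapprox D_\tau\delta_\alpha\tag{12}$$
are equivalent to $|t-\tilde t|\lessapprox D_\tau$, $|v-\tilde v|\lessapprox\delta_\alpha$ and $|y-\tilde y-\tilde v(t-\tilde t)|\lessapprox D_\tau\delta_\alpha$. So they hold when the paths share $U_{\tau,\alpha}$. Conversely, for a fixed first path they leave $\lessapprox1$ values of $\tilde U_{\tau,\alpha}$. Note also the identity
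$$x_0\cdot\tilde\omega_*=x_0\cdot\tilde\omega_j-\tilde x_0\cdot\tilde\omega_j+(x_0-\tilde x_0)\cdot(\tilde\omega_*-\tilde\omega_j).$$

If the paths share $P_j$, this identity and (11) give (12) at $(\tau_j,\tau_j/2)$. If they share $x_j$ and $U_{\tau_j,\alpha}$ with $\alpha\le\tau_j/2$, the identity, (11) and (12) give
$$|\omega_j-\tilde\omega_j|\lessapprox\delta_\alpha,\qquad|x_j\cdot(\omega_j-\tilde\omega_j)|\lessapprox D_{\tau_j}\delta_\alpha.$$
Their indices $a,b$ then differ by $\lessapprox w_j\delta_\alpha$. Also, $U_{\tau_j,\alpha}$ leaves $\lessapprox1$ choices for $x_j$. We conclude:

**(P)** $P_j$ and $\Pi_{\tau_j}$ determine each other up to $\lessapprox1$ choices. Given $U_{\tau_j,\alpha}$ with $\alpha\le\tau_j/2$, the packet $P_j$ has $\lessapprox1$ possible poles and lies in $\lessapprox1$ squares of side $\lceil w_j\delta_\alpha\rceil$.

**Step 3. Entropies.** Let $\mathcal V$ consist of the variables $t_\tau,U_{\tau,\alpha}$ with $\tau,\alpha\in(2J)^{-1}\mathbb Z$, and all their pairs. There are $O(J^4)$ of them, each with at most $k^C$ values.

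We first make them nearly uniform. Discard the values of probability below $k^{-C-1}$ and pigeonhole. This gives an event $\Omega_1$ of probability $k^{-o(1)}$ on which every value of each $V\in\mathcal V$ has $\mathbb Q$-probability in some range $[p_V,2p_V]$. Then delete, one after another, the sets $\{V=\text{const}\}$ whose remaining probability is below $p_V\mathbb Q(\Omega_1)/(2|\mathcal V|)$. Each $V$ takes at most $1/p_V$ values on $\Omega_1$, so at least half of $\Omega_1$ survives.

Let $\mathbb P$ be $\mathbb Q$ conditioned on the surviving event. Then $\mathbb P\le k^{o(1)}\mathbb Q$, and under $\mathbb P$ each $V\in\mathcal V$ is uniform on its support up to a factor $k^{o(1)}$.

From now on, expectations and entropies $H$ refer to $\mathbb P$, and logarithms are to base $k$. Put $A_j=\mathbb E\log e(P_j)$. The relative entropy of $\mathbb P$ with respect to $\mathbb Q$ is $o(1)$. By the chain rule, uniformly in $i<j$,
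$$-\mathbb E\log\Gamma_{ij}(P_i,P_j)=H(P_j|P_i)+o(1),$$
$$-\sum_{m=i}^{j-1}\mathbb E\log\Gamma_{m,m+1}(P_m,P_{m+1})=H(P_{i+1},\dots,P_j|P_i)+o(1)=H(P_j|P_i)+o(1).$$
The last equality holds because (D) and (P) give $H(P_m|P_i,P_j)=O(J^{-2})$ for $i<m<j$.

On good steps, Lemmas 2 and 3 give $\Gamma_{m,m+1}^2\le C\frac{w_m}{w_{m+1}}\frac{e(P_{m+1})}{e(P_m)}$. Therefore
$$A_i\le A_j+2H(P_j|P_i)-(\tau_j-\tau_i)/2+o(1).\tag{13}$$

By (9), $e(P_i)\Gamma_{ij}(P_i,P_j)/e(P_j)$ is a subprobability in $P_i$ when $x_i,P_j$ are given. Gibbs' inequality yields
$$H(P_i|x_i,P_j)\le A_j-A_i+H(P_j|P_i)+o(1).$$
Let $U=U_{\tau_i,\alpha}$ with $\alpha\le\tau_i/2$. By (P), $H(U|P_i)$ and $H(x_i|U)$ are $o(1)$. Expanding $H(P_i,P_j|U)$ in the two possible ways now gives
$$A_i+H(P_i|U)\le A_j+H(P_j|U)+o(1).\tag{14}$$

Jensen's inequality, with (P) and $\gamma_k(u)=1$ for the first bound and Parseval's identity for the second, gives
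$$A_i+H(P_i|U)\le\tau_i/2-\alpha+o(1),\qquad A_{J-1}+H(P_{J-1})\le\log\|u\|_2^2+o(1).\tag{15}$$
Finally $\mathbb P(P_0=P)\le k^{o(1)}e(P)^3/Z$, so by (8)
$$3A_0+H(P_0)\ge\eta+\log\|u\|_2^2-o(1).\tag{16}$$

**Step 4. Passage to the limit.** When the parameters change by $d$, the old and new variables $t_\tau,U_{\tau,\alpha}$ determine each other up to $O(k^{Cd})$ choices. Along a subsequence, their joint entropies therefore converge uniformly to Lipschitz functions of the parameters. We denote these limits by $H$ from now on.

By (D) and (P), the entropy in (13) is at most $(\tau_j-\tau_i)/2+o(1)$. So $A_j+\tau_j/2$ is nondecreasing up to $o(1)$. It is bounded, by (16) and $A_j\le0$. By Helly's theorem we may assume that $A_{\min(\lfloor\tau J\rfloor,J-1)}\to A(\tau)$ for every $\tau\in[0,1]$, with $A(\tau)+\tau/2$ nondecreasing.

For $0\le\alpha\le\tau/2$ define
$$F(\tau)=A(\tau)+H(\Pi_\tau),\qquad G(\tau,\alpha)=A(\tau)+H(\Pi_\tau|U_{\tau,\alpha})-(\tau/2-\alpha),$$
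$$G(\tau)=\max_{\alpha\le\tau/2}G(\tau,\alpha),\qquad G^*(\tau)=\sup_{\tau'\le\tau}G(\tau').$$
Note that $G(\tau,\tau/2)=A(\tau)$, and in particular $G^*(0)=A(0)$. By (15) and (16),
$$G^*(1)\le0,\qquad F(0)+2G^*(0)\ge F(1)+\eta.$$
We reach a contradiction by proving that **$F+2G^*$ is nondecreasing**.

**Step 5. Monotonicity.** Each of $A,F,G,G^*$ is the sum of a nondecreasing function and a Lipschitz function. So it suffices to prove $F'+2(G^*)'\ge0$ at each $\tau\in(0,1)$ where all four are differentiable. This is clear if $F'(\tau)\ge0$. Assume otherwise, and fix $0<\beta<-F'(\tau)$.

Apply (14) with $\alpha=0$ between the levels $\tau-d$ and $\tau$. For $d\le\tau/2$, the pair $(\Pi_\tau,t_{\tau-d})$ determines $U_{\tau-d,0}$ up to $O(1)$ choices. Hence
$$F(\tau-d)-F(\tau)\le H(t_{\tau-d}|\Pi_\tau)\le d.$$
Thus $\beta<1$, and there is $d_0>0$ such that
$$H(t_{\tau-d}|\Pi_\tau)\ge\beta d\qquad(0\le d\le d_0).\tag{17}$$

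For $0\le\alpha\le\alpha'\le\tau/2$ and $d=\alpha'-\alpha$, put $\mu(\alpha,\alpha')=H(U_{\tau,\alpha'}|U_{\tau-d,\alpha})$. Lemma 4 deduces from (17) that
$$2\mu(\alpha,\alpha')\le G(\tau,\alpha)-G(\tau,\alpha')+d,\tag{18}$$
$$\mu(\alpha,\alpha')\le G(\tau)-G(\tau,\alpha')+(1-\beta)d/2\qquad\text{if }d\le d_0.\tag{19}$$
For the same range of $\alpha,\alpha'$, we claim
$$G(\tau-d,\alpha)\le G(\tau,\alpha')+\mu(\alpha,\alpha')-d/2,\tag{20}$$
$$A(2\alpha')\le A(\tau)+2\mu(\alpha',\tau/2)-(\tau/2-\alpha'),\tag{21}$$
$$G(\alpha+\alpha',\alpha)\le A(2\alpha')+\mu(\alpha,\alpha')-d/2.\tag{22}$$

For (20), use (14) and $H(\Pi_\tau|U_{\tau-d,\alpha})\le H(\Pi_\tau|U_{\tau,\alpha'})+\mu(\alpha,\alpha')$. For (21), use (13) and the fact that, by (D), $\Pi_{2\alpha'}$ determines $U_{\tau/2+\alpha',\alpha'}$. For (22), use (14) between the levels $\alpha+\alpha'$ and $2\alpha'$. Two applications of (D) give
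$$H(\Pi_{2\alpha'}|U_{\alpha+\alpha',\alpha})\le H(U_{\tau,\alpha'}|U_{\alpha+\alpha',\alpha})\le\mu(\alpha,\alpha'),$$
the second because $\tau-d\ge\alpha+\alpha'$.

*First, $G^*(\tau)=G(\tau)$.* Let $\tau'\le\tau$ and $\alpha\le\tau'/2$.

- If $\tau'-\alpha\ge\tau/2$, take $\alpha'=\alpha+\tau-\tau'$ and use (20).
- Otherwise take $\alpha'=\tau'-\alpha$ and use (22), noting that (21) and (18) give $A(2\alpha')\le G(\tau,\alpha')$.

In both cases (18) yields
$$G(\tau',\alpha)\le\tfrac12\big(G(\tau,\alpha)+G(\tau,\alpha')\big)\le G(\tau).$$
So the nonnegative function $G^*-G$ vanishes at $\tau$, and $(G^*)'(\tau)=G'(\tau)$.

*Second, $G'(\tau)\ge\beta/2$.*

- Suppose $G(\tau)=A(\tau)$. Since $G\ge A$ everywhere, $G'(\tau)=A'(\tau)$. By (19), $\mu(\tau/2-d,\tau/2)\le(1-\beta)d/2$ for small $d$. Then (21) gives $A(\tau-2d)\le A(\tau)-\beta d$.
- Suppose $G(\tau)>A(\tau)$. The function $G(\tau',\alpha)-A(\tau')$ is continuous and vanishes on $\alpha=\tau'/2$. For small $d$, a maximizer $\alpha$ of $G(\tau-d,\cdot)$ therefore satisfies $\alpha+d\le\tau/2$. Then (20) and (19) give $G(\tau-d)\le G(\tau)-\beta d/2$.

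Letting $\beta\uparrow-F'(\tau)$ gives $F'(\tau)+2(G^*)'(\tau)\ge0$, as required. □

### Proof of Theorem 3

We may assume $\rho\ge2$. The test uses $(\log N)^{O(1)}$ statistics, so its level tends to zero by Lemma 5. If $\mathsf q(f_{[k]})>2\xi n\sigma_k^2$ for one of them, Lemma 5 and Chebyshev's inequality give $\mathbb P_f(T^\star=0)\le C/\xi$.

It remains to bound $\|f-f^0\|_\rho$ when $f\in\mathcal A_{p,r}(Q)$ and
$$\mathsf q(f_{[k]})\le2\xi n\sigma_k^2\qquad\text{for all }k\le k_N,\ (\mathsf q,n)\in\mathcal Q_k.$$
Note that $K\le k_N$ for large $N$. Fix a small $\eta'>0$.

*One window.* Let $k<K$ with $\Delta_k\le k/4$, and $u=f_{[k]}$. Then $\|u\|_2^2\le2\xi\sigma_k^2\sqrt{k\Delta_k}$. Moving $R$ by $k^{-2}$ changes $\sqrt{\mathsf q(u)}$ by at most $Ck^{-1}\|u\|_2$. Hence $\gamma_k(\varphi_zu)\le C\xi\sigma_k^2$ for all $z$.

The function $\varphi_zu$ has at most $3\Delta_k$ components, with degrees in $[k/2,2k]$. By Cauchy–Schwarz, Theorem 2 and (4),
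$$\|u\|_6^6\le C\sum_z\|\varphi_zu\|_6^6\le Ck^{1+\eta'}\Delta_k^3\,\xi^2\sigma_k^4\|u\|_2^2,\qquad\|u\|_\infty^2\le Ck\Delta_k\,\xi\sigma_k^2 .$$
Hölder's inequality between the exponents $2$, $6$ and $\infty$ gives
$$\|u\|_\rho\le Ck^{\eta'}\xi^{1/2}\Lambda_\rho(k,\Delta_k)\,\sigma_k^{1-2/\rho}\|u\|_2^{2/\rho}.$$
Let $k'=\min I_k$. We also have $\|u\|_2\le QB_{k'}$, so $\|u\|_2^2\le C\xi\sigma_{k'}^2m_{k'}$. Therefore
$$\|f_{[k]}\|_\rho\le CK^{\eta'}\xi\,\varepsilon_{N,k'}.\tag{23}$$
For the finitely many $k$ with $\Delta_k>k/4$, (23) follows from $\|u\|_\rho\le C\|u\|_2\le C\xi^{1/2}\sigma_k$.

*Degrees below $K$.* Partition $[1,K)$ into windows $I_k$, starting from the top. Only $O(\log K)$ of them lie above $K-C_0\Delta_K\log K$. By (7) and (23), the sum over all windows is at most $CK^{\eta'}\xi(\log K)\varepsilon_N(\rho)$.

*Degrees from $K$ on.* Partition $[K,\infty)$ into successive intervals $[k,k+\Delta'_k)$. By (2), each contributes at most $CQ\Lambda_\rho(k,\Delta_k')B_k$. For large $N$ these terms decrease geometrically, so their sum is at most $C\varepsilon_N(\rho)$.

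For $\eta'$ small and $N$ large, we obtain $\|f-f^0\|_\rho<(\log N)^\eta\varepsilon_N(\rho)$. □

## 7 Appendix

**Lemma 1.** *Let $I\subset[k/2,2k]$ be an interval of $\Delta\le k$ integers, and let $1\le m\le\sqrt{k\Delta}$ be an integer. Put $\bar\rho=\max(\rho,2)$. There is a symmetric random real function $\Psi$ with degrees in $I$ such that*
$$\|\Psi\|_2^2\le3m,\qquad\|\Psi\|_\rho\ge c\,m^{1/\bar\rho}\Lambda_{\bar\rho}(k,\Delta),\qquad\mathbb E\cosh\big(\langle\mathsf A\Psi,\Psi'\rangle/6\big)\le C.$$
*Here $\Psi'$ is an independent copy and $\mathsf A$ is any real operator of norm at most $1$.*

*Proof.* Let $\epsilon,\epsilon'$ be independent vectors of independent signs, and $\mathsf M$ a matrix with $\|\mathsf M\|_{\rm op}\le1/2$. Comparison with Gaussian vectors gives
$$\mathbb Ee^{\epsilon^\top\mathsf M\epsilon'}\le\det(\mathrm{Id}-\mathsf M\mathsf M^\top)^{-1/2}\le e^{\|\mathsf M\|_{\rm HS}^2}.\tag{24}$$

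Suppose first that $\rho\ge2$. For $1\le w\le\sqrt{k/\Delta}$ let $\psi=\sum_{l\in I}\psi_l$, where
$$\psi_l(x)=c\Big(\frac{wk}\Delta\Big)^{1/2}\int_{|\theta|\le1/w}(x_3+ix_1\cos\theta+ix_2\sin\theta)^l\,d\theta .$$
The integrands lie in $\mathcal E_l$. Their inner products are $c_l\cos^{2l}((\theta-\theta')/2)$ with $c_l\asymp l^{-1/2}$. So $\|\psi_l\|_2^2\le1/\Delta$ if $c$ is small.

Consider the region $x_3>0$, $|x_1|\le c_1w^2/k$, $|x_2|\le c_1w/k$, of area $\asymp w^3/k^2$. There the integrand is $e^{il\vartheta}(1+O(c_1))$, with $\vartheta=\arg(x_3+ix_1)=O(c_1/\Delta)$. For small $c_1$ we thus have $|\psi|\ge c(k\Delta/w)^{1/2}$ on the region. Take $w=1$ or $w=\sqrt{k/\Delta}$, and replace $\psi$ by its real or imaginary part. This gives a real $\psi$ with $\|\psi\|_\rho\ge c\Lambda_\rho(k,\Delta)$.

Let $\Psi=\sum_{i\le m}\epsilon_iR_i\psi$, with independent uniform rotations $R_i$. Schur orthogonality gives $\mathbb E\langle R_i\psi,u\rangle^2\le\|u\|_2^2/(k\Delta)$. The off-diagonal part of the Gram matrix of the $R_i\psi$ therefore has expected squared Hilbert–Schmidt norm at most $1$. So the Gram matrix has norm at most $3$ with probability at least $3/4$.

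Given the rotations, $\mathbb E\|\Psi\|_\rho^\rho\ge m\|\psi\|_\rho^\rho$ for finite $\rho$. By the Kahane and Paley–Zygmund inequalities, $\|\Psi\|_\rho\ge cm^{1/\rho}\|\psi\|_\rho$ with probability at least $c$. For $\rho=\infty$ this holds by symmetry. We condition on these two events, which preserves the symmetry of $\Psi$.

Let $\mathsf M_{ij}=\langle\mathsf AR_i\psi,R_j'\psi\rangle/6$. On the two Gram events $\|\mathsf M\|_{\rm op}\le1/2$, so (24) applies. Fix $(R_i)$ in the Gram event and leave the $R'_j$ unconditioned. The sums $\sum_i\mathsf M_{ij}^2$ are then independent, bounded by $1$, and of mean at most $1/m$. Thus $\mathbb Ee^{\|\mathsf M\|_{\rm HS}^2}\le(1+2/m)^m\le e^2$. The conditioning costs only a constant factor.

For $\rho<2$, let $\Psi=(m/n)^{1/2}\sum_{i\le n}\epsilon_i\phi_i$, where $(\phi_i)$ is a real orthonormal basis of the functions with degrees in $I$. Here $n\ge k\Delta$. Khintchine's inequality and the addition formula give $\mathbb E\|\Psi\|_1\ge c\sqrt m$, while $\|\Psi\|_1\le\sqrt{4\pi m}$. So $\|\Psi\|_1\ge c\sqrt m$ with probability at least $c$. Condition on this event and apply (24) to $\mathsf M=m\mathsf A/(6n)$. □

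**Lemma 2.** *Let $P,P'$ have poles $x,x'$ and widths $w\le w'$, with $|x-x'|\le w'^2/k\le1/8$. Let $P$ be regular with axis $\omega$, and let $n\ge1$.*

*(i) If $P'$ is regular with axis $\omega'$, then $\operatorname{ov}(P,P')\le C(w/w')^{1/2}$ and*
$$\operatorname{ov}(P,P')\le C_n\big(1+w|\omega-\omega'|+k|x\cdot(\omega-\omega')|/w'\big)^{-n}.$$

*(ii) If $P'$ is not regular and $|x\cdot\omega|\le1/8$, then $\operatorname{ov}(P,P')\le C_n(w'^2/k)^n$.*

*Proof.* We first show that, for every regular packet and unit vector $\mathbf n$,
$$\|(L_{\mathbf n}-l\,\mathbf n\cdot\omega)^n\psi_P^l\|_2\le C_n(w+k|\mathbf n-x|/w)^n.\tag{25}$$
We may take $R=\mathrm{Id}$ and $k$ large in terms of $n$. The packet has the form
$$w^{-1/2}\sum_m\Upsilon\big((m-l\zeta)/w\big)e^{-im\theta}\phi_{lm},$$
with $\Upsilon$ in a bounded subset of $C_c^\infty(\mathbb R)$. The operators $w^{-1}(L_3-l\zeta)$ and $\frac wk(L_\pm-l(\omega_1\pm i\omega_2))$ preserve this form, with uniform bounds. For instance, by (1), the one involving $L_+$ replaces $\Upsilon(z)$ by
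$$e^{i\theta}\frac wk\Big[\ell(l\zeta+wz-1)\Upsilon(z-1/w)-l\sqrt{1-\zeta^2}\,\Upsilon(z)\Big].$$
This is bounded in $C_c^\infty$, because $w^2\le k$ and $\ell(l\zeta+wz-1)-l\sqrt{1-\zeta^2}=O(w)$, with all its derivatives, for bounded $z$. Expanding $L_{\mathbf n}$ and using $|\mathbf n_1|,|\mathbf n_2|\le|\mathbf n-x|$ gives (25).

Now split the spectrum of $L_{\mathbf n}$ midway between $l\,\mathbf n\cdot\omega$ and $l\,\mathbf n\cdot\omega'$, and apply (25) to both packets. For $\mathbf n=x$ both scales in (25) are at most $2w'$. For $\mathbf n$ parallel to $\omega-\omega'$ both are at most $3k/w$. This proves the decay in (i).

In (ii), $\psi_{P'}^l$ is supported on eigenvalues of $L_{x'}$ of modulus at least $3l/8$, whereas $|x'\cdot\omega|\le1/4$. Apply (25) to $P$ with $\mathbf n=x'$, where the scale is at most $2w'^2$.

For the first bound in (i), use coordinates in which the rotation of $P$ is the identity. Let $c_m$ be the coefficients of $\psi^l_{P'}$, extended by zero, and let $\omega'_+=\omega'_1+i\omega'_2$. Since $|\omega_3'|\le5/8$, comparison of squares gives
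$$\big|\ell(m)-l|\omega'_+|\big|\le C(1+|m-l\omega_3'|).$$
By (25), both $(L_+-l\omega'_+)\psi^l_{P'}$ and $(L_3-l\omega_3')\psi^l_{P'}$ have norm at most $Ck/w'$. Hence $\sum_m(|c_m|-|c_{m-1}|)^2\le C/w'^2$. Telescoping and Cauchy–Schwarz give $\max|c_m|^2\le C/w'$. Finally, the coefficients of $\psi_P^l$ have $\ell^1$ norm at most $2\sqrt w$. □

**Lemma 3.** *Let $\mathcal P,\mathcal P'$ be the sets of packets for two choices of $(R,w)$, and let $e=e_u$. There is $\varpi:\mathcal P\times\mathcal P'\to[0,\infty)$ with*
$$\sum_{P'}\varpi(P,P')=e(P),\qquad\sum_P\varpi(P,P')\le e(P'),\qquad\varpi(P,P')\le2\operatorname{ov}(P,P')\sqrt{e(P)e(P')}.$$

*Proof.* Join a source to each $P$ with capacity $e(P)$, and each $P'$ to a sink with capacity $e(P')$. Join $P$ to $P'$ with the capacity in the last bound. By the max-flow min-cut theorem, it suffices to show that for $\mathcal S\subset\mathcal P$ and $\mathcal S'\subset\mathcal P'$,
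$$e(\mathcal S)\le e(\mathcal S')+2\Sigma,\qquad\Sigma=\sum_{P\in\mathcal S,\,P'\notin\mathcal S'}\operatorname{ov}(P,P')\sqrt{e(P)e(P')}.$$
We have $e(\mathcal S)=\sum_l\langle u_l,\sum_{P\in\mathcal S}\langle u,\psi_P^l\rangle\psi_P^l\rangle$. Expand $u_l$ in the frame $\mathcal P'$ and separate $\mathcal S'$ from its complement. The synthesis operator of a Parseval frame has norm one, so $e(\mathcal S)\le\sqrt{e(\mathcal S)e(\mathcal S')}+\Sigma$. The inequality of arithmetic and geometric means concludes. □

**Lemma 4.** *In the proof of Theorem 2, (17) implies (18) and (19).*

*Proof.* Assume $d>0$. For finite $k$ we round the parameters to $(2J)^{-1}\mathbb Z$. This does not affect the limits, and it makes the uniformity of Step 3 available. Put
$$\mathsf B=U_{\tau,\alpha},\qquad\mathsf T=U_{\tau,\alpha'},\qquad\mathsf S=U_{\tau-d,\alpha},\qquad\mathcal I=H(\mathsf S|\mathsf B)-H(\mathsf S|\mathsf T).$$
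Both $\mathsf T$ and $\mathsf S$ determine $\mathsf B$ up to $O(1)$ choices. Hence
$$\mu(\alpha,\alpha')=H(\mathsf T|\mathsf B)-\mathcal I,\qquad H(\mathsf T|\mathsf B)=G(\tau,\alpha)-G(\tau,\alpha')+d.\tag{26}$$
Since $\Pi_\tau$ determines $\mathsf T$, (17) also holds with $\mathsf T$ in place of $\Pi_\tau$.

*Proof of (18).* Draw two paths independently given $\mathsf T$, and fix $0<d'<\min(d,d_0)$. By (17) and uniformity, $|t-\tilde t|\ge D_{\tau-d'}$ outside an event of probability at most $k^{-\beta d'+o(1)}$. Two points determine a line, so outside this event $(\mathsf S,\tilde{\mathsf S})$ leaves $O(k^{2d'})$ choices for $\mathsf T$. In the limit,
$$2H(\mathsf S|\mathsf B)\ge H(\mathsf T,\mathsf S,\tilde{\mathsf S}|\mathsf B)-2d'=H(\mathsf T|\mathsf B)+2H(\mathsf S|\mathsf T)-2d' .$$
Letting $d'\to0$ gives $2\mathcal I\ge H(\mathsf T|\mathsf B)$. With (26), this is (18).

*Proof of (19).* Write $b(\cdot)=H(U_{\tau,\cdot})$. Suppose first that, for some $\lambda\in[0,1]$,
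$$b(\alpha'')-b(\alpha)\ge\lambda(\alpha''-\alpha)\qquad\text{for all }\alpha''\in[\alpha,\alpha'].$$
We claim that
$$\mu(\alpha,\alpha')\le b(\alpha')-b(\alpha)-\lambda d+(1-\beta)d/2.\tag{27}$$
This is trivial for $\lambda=0$, so let $\lambda>0$.

Fix a value of $\mathsf B$. Make the affine change of coordinates that maps its ranges of abscissa, slope and intercept to $[0,1)$, and call the new values $\bar t,\bar v,\bar c$. Then $\mathsf T$ is the dyadic square of side $\delta\asymp k^{-d}$ containing $(\bar v,\bar c)$. By uniformity, the squares that occur form a $(\delta,\lambda,k^{o(1)})$-set.

Up to $O(1)$ choices in either direction, $\mathsf S$ is the dyadic $\delta$-tube with slope $-\bar t$ and intercept $\bar c+\bar v\bar t$. This tube meets $\mathsf T$. For each square, keep one tube for each value of $t_{\tau-d}$ occurring with it. By uniformity and (17), we obtain $k^{H(\mathsf S|\mathsf T)+o(1)}$ tubes whose slopes form a $(\delta,\beta,k^{o(1)})$-set. We may trim these families to a common size.

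The total number of tubes is at most $k^{H(\mathsf S|\mathsf B)+o(1)}$. Theorem A therefore gives
$$\mathcal I\ge d\min\{\lambda,(\beta+\lambda)/2\}\ge\lambda d-(1-\beta)d/2,$$
which proves (27).

In general, the chain rule and (D) show that $\mu(\alpha,\alpha')\le\mu(\alpha,\alpha'')+\mu(\alpha'',\alpha')$ for $\alpha\le\alpha''\le\alpha'$. Fix $n$. For $1\le i\le n$, let $\alpha_i$ be the largest minimizer of $b(z)-iz/n$ on $[\alpha,\alpha']$. Put $\alpha_0=\alpha$ and $\alpha_{n+1}=\alpha'$. This sequence is nondecreasing, and (27) applies on $[\alpha_i,\alpha_{i+1}]$ with $\lambda=i/n$. Consider
$$b(\alpha_{i+1})-b(\alpha_i)-\tfrac in(\alpha_{i+1}-\alpha_i).$$
For $i<n$ it is at most $(\alpha_{i+1}-\alpha_i)/n$, by the minimality of $\alpha_{i+1}$. For $i=n$ it equals $G(\tau,\alpha_n)-G(\tau,\alpha')$, by (26). Sum over $i$ and let $n\to\infty$. □

**Lemma 5.** *For large $N$, uniformly in $k\le k_N$, $(\mathsf q,n)\in\mathcal Q_k$ and $f\in\mathcal A_{p,r}(Q)$,*
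$$\mathbb P_{f^0}(\hat{\mathsf q}>\xi n\sigma_k^2)\le Ce^{-c\xi},\qquad\operatorname{Var}_f\hat{\mathsf q}\le C\sigma_k^2\,\mathsf q(f_{[k]})+Cn^2\sigma_k^4 .$$

*Proof.* Write $\mathsf q(u)=\langle\mathsf Au,u\rangle$. Then $0\le\mathsf A\le\mathrm{Id}$, and we claim $\operatorname{tr}\mathsf A\le Cn^2$. This is clear for the norm. For the other forms, (3) on dyadic caps gives $\|\varphi_z\psi_P^l\|_2^2\le C/\Delta_k$. Only $n^2$ packets and $3\Delta_k$ degrees contribute, which proves the claim. In particular $\|\mathsf A\|_{\rm HS}^2\le Cn^2$.

Since $g$ is bounded, Assumption 1 gives
$$\mathbb E_f\langle\Phi_k(Y),u\rangle^2\le CV_k^2\|u\|_2^2,\qquad\|\Phi_k(y)\|_2^2\le Ck^2V_k^2 .$$
The kernel $\mathcal G(y,y')=\langle\mathsf A\Phi_k(y),\Phi_k(y')\rangle$ thus satisfies $\mathbb E_f\mathcal G^2\le Cn^2V_k^4$. Hoeffding's decomposition gives the variance bound.

Under $f^0$ the kernel is completely degenerate. The inequality of Giné et al. (2000) states that
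$$\mathbb P\Big(\Big|\sum_{i\ne j}\mathcal G(Y_i,Y_j)\Big|\ge x\Big)\le C\exp\Big[-c\min\Big\{\frac{x^2}{a_1^2},\frac x{a_2},\Big(\frac x{a_3}\Big)^{2/3},\Big(\frac x{a_4}\Big)^{1/2}\Big\}\Big],$$
where $a_1^2=N^2\mathbb E\mathcal G^2$, $a_2=N\|\mathcal G\|_{L^2(f^0)\to L^2(f^0)}$, $a_3^2=N\sup_y\mathbb E\mathcal G(Y,y)^2$ and $a_4=\|\mathcal G\|_\infty$. Here
$$a_1\le CNnV_k^2,\qquad a_2\le CNV_k^2,\qquad a_3\le C\sqrt N\,kV_k^2,\qquad a_4\le Ck^2V_k^2.$$
Take $x=(N-1)\xi nV_k^2$ and recall that $k\le(\log N)^{O(1)}$. □

## References

Aaronson, S. (2005). Quantum computing and hidden variables. *Phys. Rev. A*, 71:032325.

Blair, M. D. and Sogge, C. D. (2015). Refined and microlocal Kakeya–Nikodym bounds for eigenfunctions in two dimensions. *Anal. PDE*, 8(3):747–764.

Cohen, A., Pohoata, C., and Zakharov, D. (2025). Lower bounds for incidences. *Invent. Math.*, 240.

Faÿ, G., Delabrouille, J., Kerkyacharian, G., and Picard, D. (2013). Testing the isotropy of high energy cosmic rays using spherical needlets. *Ann. Appl. Stat.*, 7(2):1040–1073.

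Giné, E., Latała, R., and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, pages 13–38. Birkhäuser, Boston.

Healy, D. M., Hendriks, H., and Kim, P. T. (1998). Spherical deconvolution. *J. Multivariate Anal.*, 67(1):1–22.

Ingster, Y. I., Sapatinas, T., and Suslina, I. A. (2012). Minimax signal detection in ill-posed inverse problems. *Ann. Statist.*, 40(3):1524–1549.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

Kerkyacharian, G., Pham Ngoc, T. M., and Picard, D. (2011). Localized spherical deconvolution. *Ann. Statist.*, 39(2):1042–1068.

Kim, P. T. and Koo, J.-Y. (2002). Optimal spherical deconvolution. *J. Multivariate Anal.*, 80(1):21–42.

Kim, P. T., Koo, J.-Y., and Pham Ngoc, T. M. (2016). Supersmooth testing on the sphere over analytic classes. *J. Nonparametr. Stat.*, 28(1).

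Lacour, C. and Pham Ngoc, T. M. (2014). Goodness-of-fit test for noisy directional data. *Bernoulli*, 20(4):2131–2168.

Lepski, O. V. and Spokoiny, V. G. (1999). Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. *Bernoulli*, 5(2):333–358.

Ren, K. and Wang, H. (2023). Furstenberg sets estimate in the plane. arXiv:2308.08819.

Sogge, C. D. (1986). Oscillatory integrals and spherical harmonics. *Duke Math. J.*, 53:43–65.

Sogge, C. D. (2016). Localized $L^p$-estimates of eigenfunctions: a note on an article of Hezari and Rivière. *Adv. Math.*, 289:384–396. arXiv:1503.07238.

Wang, H. and Wu, S. (2024). Restriction estimates using decoupling theorems and two-ends Furstenberg inequalities. arXiv:2411.08871.

Zhao, Y. and Zhao, Y. (2026). Sharp $L^6$ Fourier estimates for Frostman measures on planar curves. arXiv:2612.20912.
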